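# Weak Convergence of Nonparametric Link Prediction without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar, Chakrabarti and Jordan showed that their kernel estimator of link probabilities is consistent and asymptotically normal when a network of fixed size evolves as a finite Markov chain. We strengthen this to a nonasymptotic inequality for every stationary network that follows their link model, with no Markov, mixing or ergodicity assumption. The squared Kolmogorov distances between the standardized estimator and the normal law, summed over dyadic window lengths, are at most an absolute constant times $\Lambda$. Here $\Lambda$ is the entropy of the query's feature vector plus a logarithmic term for scarcity of data. The inequality is optimal: every profile of errors that it permits is attained up to constants. A version also holds for nonstationary networks at a uniformly chosen prediction time.

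## 1 Introduction

Friendships, collaborations and communication links appear and disappear over time, and a basic task is to estimate the chance that a given link will be present at the next step. Sarkar, Chakrabarti and Jordan [1] do this by kernel regression: they average the outcomes of past node pairs whose features resemble those of the query pair. Their main result (Theorem 5.2 and Proposition 7.1 of the arXiv version) is that the estimator is consistent and asymptotically normal as the number $T$ of snapshots grows.

That result holds the number $n$ of nodes fixed. Its proof uses the mixing of a Markov chain whose states are tuples of graphs. This chain has exponentially many states, and nothing in the model bounds its mixing time. The theorem therefore gives no guarantee that is uniform over networks.

We show that such a guarantee exists if the error is added up across time scales. A network can make the normal approximation fail at any one scale, however large, but it cannot do so at many. Writing $\Delta_T$ for the Kolmogorov distance to normality with a window of length $T$, we prove
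$$\sum_{k\ge0}\ \max_{2^{k-1}<T\le 2^k}E\Delta_T^2\ \le\ C\Lambda .$$
The paper makes three contributions.

(1) *An inequality without mixing.* The constant $C$ is absolute. The bound holds for any fixed kernel, conditionally on the random query and on the history before the window. It implies the limit theorem of [1].

(2) *Large and nonstationary networks.* For the features of [1], the entropy in $\Lambda$ is controlled by the logarithm of the size of a local neighborhood. Stationarity can be dropped if the prediction time is uniformly distributed.

(3) *A matching lower bound.* Neither the exponent $2$ nor the linear dependence on $\Lambda$ can be improved.

Section 2 fixes the setting, and Section 3 gives the main theorem. Section 4 derives its consequences, and Section 5 proves optimality. Sections 6 and 7 discuss earlier work and conclude. The two main lemmas are proved in the Appendix.

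## 2 The Model and the Estimator

Throughout, $C$ and $c$ denote positive absolute constants, $Z$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function. Time intervals consist of integers.

### 2.1 The Model

Let $G_t$ be directed graphs on $n$ nodes, and let $e$ range over ordered pairs of distinct nodes. The state $\omega_t$ takes values in a Polish space. It records $G_t$, any covariates, and as much of the past as is needed. Put $\mathcal F_t=\sigma(\omega_s:s\le t)$.

The link indicator $Y_t(e)$ and the feature vector $\psi_t(e)$ are fixed measurable functions of $\omega_t$, and features take values in a countable set. The model is
$$P(Y_{t+1}(e)=1\mid\mathcal F_t)=g(\psi_t(e)).\tag{1}$$
In [1], $\psi_t(e)$ consists of a pair-specific feature from a finite set $S$ and a *datacube*, which is a table of $2|S|$ counts of pairs in a local neighborhood.

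**Assumption 1.** The pairs are partitioned into groups of size at most $B$. Given $\mathcal F_t$, the vectors $(Y_{t+1}(e))$ belonging to different groups are independent.

The case $B=1$ is conditional independence of links. The assumption always holds with $B=n(n-1)$, and $B$ will enter the bound only through a logarithm.

### 2.2 The Estimator

We predict at time $0$ for a pair $q$, so the query is $Q=\psi_0(q)$. For a kernel $\Gamma$ with values in $[0,1]$, the estimator in display (1) of [1] is
$$\hat g_T=\frac{\sum_{t=-T}^{-1}\sum_e\Gamma(Q,\psi_t(e))\,Y_{t+1}(e)}{\sum_{t=-T}^{-1}N_t(Q)},\qquad N_t(z)=\sum_e\Gamma(z,\psi_t(e)).$$
Let $\bar g_T$ be the same ratio with $g(\psi_t(e))$ in place of $Y_{t+1}(e)$. Define
$$\xi_t(z)=\sum_e\Gamma(z,\psi_t(e))\big[Y_{t+1}(e)-g(\psi_t(e))\big],\qquad v_t(z)=E[\xi_t(z)^2\mid\mathcal F_t].$$
With sums over $-T\le t<0$, the standardized error and its distance to normality are
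$$Z_T=\frac{(\hat g_T-\bar g_T)\sum_t N_t(Q)}{\sqrt{\sum_t v_t(Q)}}=\frac{\sum_t\xi_t(Q)}{\sqrt{\sum_t v_t(Q)}},$$
$$\Delta_T=\sup_x\big|P(Z_T\le x\mid\mathcal F_{-T},Q)-\Phi(x)\big|.$$
We set $Z_T=0$ if its denominator vanishes. The unconditional Kolmogorov distance is at most $E\Delta_T$.

**Remarks.** The bandwidths in [1] shrink fast enough that their estimator is asymptotically equivalent to the one with the *matching kernel* $\Gamma(z,z')=1\{z=z'\}$. For this kernel $\bar g_T=g(Q)$.

If also $B=1$, then $v_t(z)=N_t(z)g(z)(1-g(z))$. In that case $\{|Z_T|\le x\}$ is the event that the Wilson score interval covers $g(Q)$, so the coverage is within $2\Delta_T$ of its nominal level. Wilson intervals are used in [1] to rank links.

## 3 Normal Approximation of the Kernel Estimator

Suppose that $(\omega_t)_{t\in\mathbb Z}$ is strictly stationary, and put $\bar v(z)=Ev_0(z)$. A normal approximation needs some relevant data near the query. We measure their scarcity by
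$$R=\inf_{m\ge1}\ m\left(1+\frac{B^2+\bar v(Q)}{v_0(Q)+v_{-1}(Q)+\dots+v_{1-m}(Q)}\right)\in[1,\infty].$$
For conditionally independent links, taking $m=1$ will suffice. Let $H(Q)$ be the Shannon entropy of $Q$, and put
$$\Lambda(z)=1+\log\frac1{P(Q=z)}+E[\log R\mid Q=z],\qquad \Lambda=1+H(Q)+E\log R .$$

**Theorem 3.1.** *Let $(\omega_t)$ be strictly stationary and satisfy (1) and Assumption 1. For every kernel $\Gamma$ and every $z$ with $P(Q=z)>0$,*
$$\sum_{k\ge0}\ \max_{2^{k-1}<T\le2^k}E[\Delta_T^2\mid Q=z]\le C\Lambda(z).\tag{2}$$
*Consequently,*
$$\sum_{k\ge0}\ \max_{2^{k-1}<T\le2^k}E\Delta_T^2\le C\Lambda.\tag{3}$$

Thus $Z_T$ is asymptotically normal whenever $\Lambda<\infty$. Moreover, $E\Delta_T\le\varepsilon$ for all $T$ outside at most $C\Lambda/\varepsilon^2$ dyadic ranges.

For the proof, fix $z$ and let $A=\{Q=z\}$. Write $P_A$ and $E_A$ for probability and expectation given $A$, and abbreviate $\xi_t=\xi_t(z)/B$ and $v_t=v_t(z)/B^2$. Under $P$, given $\mathcal F_t$, the variable $\xi_t$ is a sum of independent centered terms bounded by $1$.

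For an interval $J$, put $V(J)=\sum_{t\in J}v_t$. For $j\ge0$, let $I_j=[-2^{j+1},0)$ and $V_j=V(I_j)$. Define the *discrepancy* at scale $j$ by
$$D_j=\max_{J\subseteq I_j}\left|\frac{V(J)}{V_j}-\frac{|J|}{|I_j|}\right|\quad\text{if }V_j\ge1,\qquad D_j=1\quad\text{otherwise},$$
where the maximum is over intervals. Call scale $j$ *regular* if $D_j\le1/100$. Call $k$ *spoiled* if, for some $0\le i\le k$, more than half of the scales $i,\dots,k$ are irregular.

Finally, let $h(t)$ be the Kullback–Leibler divergence of $P_A$ from $P$ on $\mathcal F_t$. It is nondecreasing in $t$ and lies between $0$ and $\log(1/P(A))$. Put
$$\iota_j=h(-\lfloor2^{j-1}\rfloor)-h(-2^j),\qquad\text{so that}\qquad\sum_{j\ge0}\iota_j\le\log\frac1{P(A)}.\tag{4}$$
This is the information that the query carries about data at distance of order $2^j$.

*Proof of Theorem 3.1.* We first show that there are at most twice as many spoiled scales as irregular ones. Take the largest spoiled $k$ below any given bound, together with an interval $[i,k]$ witnessing that it is spoiled. Repeat below $i$. The resulting intervals are disjoint, cover all spoiled scales below the bound, and each has a majority of irregular scales.

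Hence the number of spoiled scales is at most $2\cdot10^4\sum_jD_j^2$. Summing Lemma 3.2 below over $k$ bounds the left side of (2) by
$$C\Big(1+\sum_jE_AD_j^2+\sum_j\iota_j\Big).$$
Lemma 3.3 and (4) now give (2). Averaging over $z$ gives (3). ∎

The first lemma concerns a single window and does not use stationarity.

**Lemma 3.2.** *Let $\theta=(3/4)^{1/32}$. For $2^{k-1}<T\le2^k$,*
$$E_A\Delta_T^2\le C\Big(\theta^k+P_A(k\text{ is spoiled})+\sum_{d=0}^k\theta^d\big(E_AD_{k-d}^2+\iota_{k-d}\big)\Big).$$

The proof reveals the window in blocks of halving length. After each block it replaces the unrevealed part of the sum by a normal variable, whose variance is forecast from the recent past. Revising the forecast costs $D_{k-d}$, and conditioning on the query costs $\sqrt{\iota_{k-d}}$. Both changes are local, which produces the geometric weights.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, $\sum_{j\ge0}E_AD_j^2\le C\Lambda(z)$.*

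The idea is that the square root is concave. Each scale with an uneven variance lowers the expected square root of the local average of $v_t$ by a definite factor, and $R$ limits the total decrease.

## 4 Large, Nonstationary and Markovian Networks

We begin with a form of the bound in which $n$ does not appear.

**Corollary 4.1.** *In Theorem 3.1, let $B=1$ and $0<g<1$, and use the matching kernel. Let $q$ be a uniformly chosen pair, independent of the network. Then*
$$\sum_{k\ge0}\ \max_{2^{k-1}<T\le2^k}E\Delta_T^2\le C\Big(1+H(Q)+E\log\big(1+1/v_0(Q)\big)\Big).\tag{5}$$
*For a fixed pair $q$, the same holds with $C\log n$ added. For the features of [1],*
$$H(Q)\le C|S|\,E\log(1+\nu),$$
*where $\nu\ge1$ is the number of nodes in the neighborhood from which the query's datacube is computed.*

*Proof.* Including $q$ in every $\omega_t$ preserves stationarity. Let $\bar N(z)=EN_0(z)$. Taking $m=1$ gives
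$$\log R\le\log\big(1+1/v_0(Q)\big)+\log\big(1+\bar N(Q)/N_0(Q)\big).$$
The last ratio is at most $n^2$, since $N_0(Q)\ge1$. If $q$ is uniform, then given the network $Q=z$ has probability $N_0(z)/(n(n-1))$. The ratio then has mean at most $\sum_z\bar N(z)/(n(n-1))=1$, and Jensen's inequality gives (5).

Given $\nu$, the query takes at most $|S|(1+\nu^2)^{2|S|}$ values. Also $H(\nu)\le E\log(\nu(\nu+1))$, by Gibbs' inequality with the weights $1/(j(j+1))$. These two facts bound $H(Q)$. ∎

The bound (5) is therefore uniform in $n$ when $|S|$, $E\log(1+\nu)$ and $E\log(1+1/v_0(Q))$ stay bounded. It is $O(|S|\log n)$ whenever $g(1-g)$ is bounded below by a fixed power of $1/n$.

**Corollary 4.2.** *Let $\omega_0,\dots,\omega_{T^*}$ be any sequence satisfying (1), with $B=1$ and $0<g<1$, and use the matching kernel. Choose a pair $q$ and a time $\tau\in\{0,\dots,T^*-1\}$ uniformly and independently of the network, and include them in every $\mathcal F_t$. Define $Q$ and $\Delta_T$ with $\tau$ in place of time $0$, setting $\Delta_T=0$ if $T>\tau$. Then (5) holds with $v_\tau$ in place of $v_0$.*

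*Proof.* Concatenate independent copies of the sequence in both time directions. At each junction, the state carries the final link indicators of one copy and the initial state and features of the next. Shift the origin uniformly over a period, and record the phase in the state.

The resulting process is stationary and satisfies (1) with $B=1$. Its phase at time $0$ plays the role of $\tau$. On $\{T\le\tau\}$ the window lies within the current copy, which is independent of the earlier ones, so the two definitions of $\Delta_T$ agree. Apply Corollary 4.1. ∎

We next recover the limit theorem of [1]. After normalization, their kernel has diagonal entries $1$ and off-diagonal entries $o(T^{-1/2})$.

**Corollary 4.3.** *Let $(\omega_t)_{t\ge0}$ be a finite Markov chain satisfying (1), with any initial law. Let $\tilde g_T$ be the estimator at $Q_T=\psi_T(q)$ based on the first $T$ transitions, with a kernel whose diagonal entries are $1$ and whose other entries are $o(T^{-1/2})$. Let $\mathcal C$ be a closed class, and let $z$ be a value of the query that occurs in $\mathcal C$. Then, for bounded continuous $f$,*
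$$E\Big[\Big(f\big(\sqrt T(\tilde g_T-g(z))\big)-Ef(\sigma Z)\Big)1\{\omega_T\in\mathcal C,\ Q_T=z\}\Big]\to0 .$$
*Here $\sigma^2=\bar v(z)/\bar N(z)^2$ is computed for the matching kernel under the stationary law of $\mathcal C$. In particular, $\tilde g_T-g(Q_T)\to0$ in probability.*

*Proof.* First start the chain in $\mathcal C$. The time averages of $N_t(z)$ and $v_t(z)$ converge almost surely to $\bar N(z)>0$ and $\bar v(z)$. The off-diagonal weights thus change the estimator by $o(T^{-1/2})$, and we may use the matching kernel. If $\bar v(z)=0$, all $\xi_t(z)$ vanish and the claim follows.

Otherwise $v_t(z)>0$ at some state of $\mathcal C$. In the stationary chain, the time since the last visit to that state has a geometric tail. Hence $\Lambda(z)<\infty$ with $B=n(n-1)$, and (2) gives $E[\Delta_T^2\mid Q=z]\to0$. The distance $\Delta_T$ is conditional on the state at the start of the window, and every state of $\mathcal C$ has positive stationary mass. Slutsky's lemma therefore gives the claim from every starting state in $\mathcal C$.

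For a general start, condition on the time and state of entry into a closed class. The finitely many earlier terms are negligible, and dominated convergence finishes the proof. ∎

## 5 Optimality of the Bound

Up to constants, square summability is the only constraint that $\Lambda$ places on how large the errors can be. This remains true for the unconditional law of $Z_T$.

**Theorem 5.1.** *Let $a_0,\dots,a_L\in[0,1]$. There is a stationary finite Markov chain satisfying (1), with $B=1$ and $g\equiv1/2$, and a pair $q$ such that, for the matching kernel,*
$$\Lambda\le C\Big(1+\sum_ka_k^2\Big)\qquad\text{and}\qquad\Phi(0)-P(Z_{2^k}\le0)\ge c\,a_k\quad\text{whenever }a_k>0.$$

*Proof.* We may assume $\|a\|^2=\sum a_k^2>0$. Let $K=\lceil\exp(1+\|a\|^2)\rceil$, and let all link indicators be independent fair coins. Choose $K$ disjoint sets of $m$ pairs, none containing $q$. Pairs in set $z\in\{1,\dots,K\}$ always have feature $z$. All remaining pairs except $q$ have feature $0$.

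Let $U_k(z)$ be the standardized number of links in set $z$ over the latest $2^k$ graphs. Let $X(z)$ be $\sum_ka_kU_k(z)$ divided by its standard deviation. At each time, the feature of $q$ is the smallest $z$ maximizing $X(z)$. The latest $2^L$ graphs form a stationary finite Markov chain.

For $1\le z\le K$ we have $m/4\le v_t(z)\le(m+1)/4$, so $R\le7$. Since $H(Q)\le\log K$, the bound on $\Lambda$ holds for every $m$.

Now let $m\to\infty$. The pair $q$ adds at most $2^k$ terms to a sum of $m2^k$ terms, so $Z_{2^k}-U_k(Q)\to0$ in probability. The vectors $(U_k(z))_k$ converge in law to independent Gaussian vectors with covariance $2^{-|k-l|/2}$. This matrix has positive entries and row sums below $6$. The correlation $r$ between $U_k(z)$ and $X(z)$ therefore satisfies $r\ge a_k/(\sqrt6\|a\|)$.

By the continuous mapping theorem, $Z_{2^k}$ converges in law to the continuous variable
$$U+r\big(\max_zX(z)-X(1)\big),\qquad U=rX(1)+\sqrt{1-r^2}\,Z,$$
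where the $X(z)$ are now independent standard normals. This limit is at least $U$, which is standard normal. With $u=\sqrt{\log K}$, the probability that it is positive exceeds $1/2$ by at least
$$P\big(-ru<U\le0,\ X(1)\le0\big)\ P\Big(\max_{z\ge2}X(z)\ge u\Big).$$

Given any nonpositive value of $U$, the event $X(1)\le0$ has probability at least $1/2$. So the first factor is at least $c\min(1,ru)$. The second is at least $c$, because $\Phi(-u)\ge c\exp(-u^2)=c/K$. Since $u\ge\|a\|$, the product is at least $ca_k$. Take $m$ large enough for the finitely many $k$ involved. ∎

Three choices of $(a_k)$ show what cannot be improved.

- A constant sequence shows that the number $\Lambda/\varepsilon^2$ of exceptional ranges is attained, up to a constant, for small $\varepsilon$.
- Taking $a_k=(L+1)^{-1/2}$ shows that no function of $\Lambda$ bounds the sum in (3) if the exponent $2$ is lowered.
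- A single entry equal to $1$ shows that no bound depending only on $\Lambda$ and $T$ tends to zero with $T$.

The construction uses the general features of Section 2.1. We do not claim that it can be realized with datacubes.

## 6 Related Work

Later theory for dynamic networks allows $n$ to grow under additional structure. Jiang, Li and Yao [2] study independent autoregressive edge processes. Chang et al. [3] treat parametric models with dependent edges by martingale methods. Their limit law need not be normal, and becomes normal under mixing conditions. Lee, Li and Rothman [4] estimate link probabilities that vary smoothly in time. None of these works bounds the normal approximation error of the estimator in [1].

Rates for dependent sums come mainly from two kinds of assumption. The first is quantitative ergodicity; see Zhang and Xie [5] for optimal Wasserstein rates for geometrically ergodic chains. The second is concentration of a martingale's conditional variance around a deterministic value, as in Bolthausen [6], Mourrat [7] and, for self-normalized sums, Fan and Shao [8]. Without such assumptions, El Machkouri and Volný [9] show that the central limit theorem for bounded stationary martingale differences can converge arbitrarily slowly along a subsequence.

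Our proof uses only the martingale structure of $\xi_t$, so it applies to these sequences too. It shows that, after self-normalization and when $E\log R<\infty$, the errors still satisfy $\sum_TE\Delta_T^2/T<\infty$. Series of Kolmogorov errors for independent summands go back to Friedman, Katz and Koopmans [10]. We know of no earlier bound of the form (3) for stationary martingales.

Several ideas in the proof are borrowed. Gaussian smoothing, and bounding a concentration function by the distance being estimated, follow Bolthausen [6]. Controlling selection bias by information is due to Russo and Zou [11], and was extended to adaptive sampling by Shin, Ramdas and Rinaldo [12]. Lemma 3.3 is a multiplicative relative of the square function inequalities for ergodic averages in [13]. Its dyadic argument is in the tradition of the square function estimates for weights and measures in [14, 15].

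## 7 Conclusions

The total squared error of the normal approximation across time scales is controlled by the entropy of one feature vector and a logarithmic scarcity term, whatever the mixing behavior of the network. The bound is optimal and contains the limit theorem of [1].

It does not identify the exceptional scales. A window chosen uniformly from $L$ dyadic lengths, however, has expected error at most $C\sqrt{\Lambda/L}$. The kernel is held fixed across windows, and for a smoothing kernel the bias $\bar g_T-g(Q)$ must be bounded separately.

## 8 Appendix

### 8.1 Auxiliary results

Fix an interval $[a,b)$. For an $\mathcal F_a$-measurable $s>0$, define the stopped sum and its variance by
$$X^s=\sum_{a\le t<b}\xi_t\,1\{V[a,t+1)\le s\},\qquad w^s=\sum_{a\le t<b}v_t\,1\{V[a,t+1)\le s\}\le s.$$
The indicator at time $t$ is $\mathcal F_t$-measurable. Put $f=P(A\mid\mathcal F_b)/P(A\mid\mathcal F_a)$ and $\kappa=E_A[\log f\mid\mathcal F_a]$. Then $\kappa\ge0$ and $E_A\kappa=h(b)-h(a)$.

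**Lemma 8.1.** *The following hold $P_A$-almost surely, with all expectations conditional on $\mathcal F_a$.*

*(i) For $\mathcal F_a$-measurable $y$ and $\ell>0$, and $s=3\ell/4$,*
$$\left|E\,\Phi\Big(\frac{y\sqrt\ell-X^s}{\sqrt{\ell-w^s}}\Big)-\Phi(y)\right|\le C\ell^{-1/2}.$$

*(ii) If $\phi$ is $\mathcal F_b$-measurable and $|\phi|\le1$, then $|E_A\phi-E\phi|\le2\sqrt{\kappa E\phi^2}+\kappa$.*

*(iii) If $s\ge1$, then $E_A|X^s|\le\sqrt s\,(2+\kappa)$.*

*Proof.* (i) Reveal the independent terms of each retained $\xi_t$ one at a time. Such a term $\zeta$ is conditionally centered and bounded by $1$. Let $\sigma^2$ be its conditional variance.

The function $u(x,r)=\Phi(x/\sqrt r)$ satisfies $u(x,r)=Eu(x-\sigma Z,r-\sigma^2)$ and $|\partial_x^3u|\le Cr^{-3/2}$. The second argument never falls below $\ell/4$. By Taylor's theorem, replacing $\sigma Z$ by $\zeta$ costs at most
$$C\ell^{-3/2}(E|\zeta|^3+\sigma^3)\le C\ell^{-3/2}\sigma^2.$$
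The variances sum to at most $\ell$.

(ii) We have $E_A\phi-E\phi=E[(f-1)\phi]$ and $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$. Also $E(\sqrt f-1)^2=2E_A(1-f^{-1/2})\le\kappa$. Apply the Cauchy–Schwarz inequality.

(iii) Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, term by term, gives $E\exp(\pm X^s/\sqrt s-w^s/s)\le1$. Hence $\log E\exp(|X^s|/\sqrt s)\le1+\log2$. By Jensen's inequality, $E_A\phi\le\kappa+\log E\exp\phi$ for bounded $\mathcal F_b$-measurable $\phi$. Take $\phi=|X^s|/\sqrt s$. ∎

### 8.2 Proof of Lemma 3.2

Let $T_0=T$, $T_d=2^{k-d}$ for $1\le d\le k$, and $T_{k+1}=0$. *Block $d$* is $[-T_d,-T_{d+1})$. Let $X_d$ and $w_d$ be the sums of $\xi_t$ and $v_t$ over it, and let $\kappa_d$ be its value of $\kappa$. Then $E_A\kappa_d\le\iota_{k-d}$. Put $\mathcal H_d=\mathcal F_{-T_d}$.

For the rest of this proof, $P$ and $P_A$ denote regular conditional laws given $\mathcal F_{-T}$. Define
$$\varepsilon^2=\theta^k+P_A(k\text{ is spoiled})+\sum_{d=0}^k\theta^dE_A[D_{k-d}^2+\kappa_d].$$
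It suffices to prove $\sup_x|P_A(Z_T\le x)-\Phi(x)|\le C\varepsilon$, since squaring and averaging then gives the lemma. We may assume that $\varepsilon$ is below a small absolute constant.

Put $\rho=3/4$ and $L=\log(1/\varepsilon)$. Let $m$ be the least integer with $\rho^m\le\varepsilon^8$. Then $m\le CL$ and $\theta^{-m}\le C\varepsilon^{-1/4}$. From $\theta^k\le\varepsilon^2$ we get $\rho^k\le\varepsilon^{64}$, so $k>8(m-1)\ge4m$. Moreover,
$$E_A[D_{k-d}^2+\kappa_d]\le\varepsilon^2\theta^{-d}\quad(d\le k),\qquad\varepsilon^2\theta^{-d}\le C\varepsilon^{7/4}\quad(d\le m).\tag{6}$$

**Step 1: a good event.** Let $\mathcal E$ be the event that $k$ is not spoiled and that the scales $k-m,\dots,k$ are regular. By (6) and Markov's inequality, summing a geometric series,
$$P_A(\mathcal E^c)\le C\varepsilon^{7/4}.$$

The sequence $V_j$ is nondecreasing. A regular scale $j$ has $V_j\ge1$, and if $j\ge1$ it also has $\rho^3V_j\le V_{j-1}\le\rho^2V_j$. On $\mathcal E$, at least half the scales in every interval ending at $k$ are regular. Hence, on $\mathcal E$,
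$$V_{k-d}\le\rho^dV_k\quad(d\le k),\qquad V_k\ge\rho^{1-k},\qquad V_{k-d}\ge\rho^{3d+1-k}\ge\varepsilon^{-8}\quad(d\le m).\tag{7}$$

Define the $\mathcal H_d$-measurable quantities
$$\ell_d=\max\{1,V[-2T_d,-T_d)\},\qquad M_d=\sum_{i<d}X_i,\qquad W_d=\sum_{i<d}w_i+\ell_d.$$
Here $\ell_d$ forecasts the remaining variance and $W_d$ forecasts the total.

For $d\le m$, consider the interval $[-2T_d,-T_d)$, block $d$, and the interval $[-2T_{d+1},-T_{d+1})$. They occupy fractions $\alpha$, $\alpha-\frac14$ and $\frac14$ of $I_{k-d}$, for some $\alpha\in(\frac14,\frac12]$. By regularity and (7), on $\mathcal E$,
$$0.24\,V_{k-d}\le\ell_d\le V_{k-d},\qquad W_d\ge V_k/10\qquad(d\le m).\tag{8}$$
For the last inequality, use $W_d\ge\ell_d\ge0.24V_k$ when $d\le1$, and $W_d\ge w_1\ge(\frac18-\frac1{100})V_k$ otherwise. Similarly, on $\mathcal E$ and for $d<m$,
$$w_d\le\tfrac34\ell_d,\qquad\ell_d-w_d\ge0.23\,V_{k-d},\qquad|W_{d+1}-W_d|=|w_d+\ell_{d+1}-\ell_d|\le3D_{k-d}V_{k-d}.\tag{9}$$
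Since $\ell_d\ge1$ everywhere, (7) and (8) also give $E_A\ell_d^{-1/2}\le C\varepsilon^{7/4}$ for $d\le m$.

**Step 2: interpolation.** Let $F_d$ be the distribution function of $(M_d+\sqrt{\ell_d}\,Z)/\sqrt{W_d}$ under $P_A$. Thus
$$F_d(x)=E_A\Phi(y_d),\qquad y_d=\frac{x\sqrt{W_d}-M_d}{\sqrt{\ell_d}},$$
and $F_0=\Phi$. Put $\Delta^*=\max_{d\le m}\|F_d-\Phi\|_\infty$.

From now on let $|x|\le\sqrt{2L}$. Since $\Phi(-\sqrt{2L})\le\varepsilon$ and distribution functions are monotone, this restriction changes any Kolmogorov distance to $\Phi$ by at most $\varepsilon$.

On $\mathcal E$, (7) and (8) give $\sqrt{\ell_d/W_d}\le r:=\min(1,4\rho^{d/2})$. Also $\Phi(-|y|)\le C[\Phi(y+1)-\Phi(y-1)]$ for all $y$. Therefore
$$E_A[\Phi(-|y_d|)1_{\mathcal E}]\le C[F_d(x+r)-F_d(x-r)]\le C\Big(\frac r{1+x^2}+\Delta^*\Big).$$
Adding the contribution of $\mathcal E^c$ gives
$$(1+x^2)\,E_A\Phi(-|y_d|)\le C\big(\rho^{d/2}+L(\Delta^*+\varepsilon)\big)\qquad(d\le m).\tag{10}$$

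**Step 3: revealing one block.** Fix $d<m$. Stop block $d$ at variance $s=3\ell_d/4$, and set
$$U=\Phi\Big(\frac{y_d\sqrt{\ell_d}-X_d^s}{\sqrt{\ell_d-w_d^s}}\Big).$$
Lemma 8.1(i) gives $|E[U\mid\mathcal H_d]-\Phi(y_d)|\le C\ell_d^{-1/2}$.

Given $\mathcal H_d$, the variable $\phi=U-1\{y_d>0\}$ has constant sign and is bounded by $1$. Hence
$$E[\phi^2\mid\mathcal H_d]\le|E[\phi\mid\mathcal H_d]|\le\Phi(-|y_d|)+C\ell_d^{-1/2}.$$
Apply Lemma 8.1(ii) to $\phi$, then the Cauchy–Schwarz inequality and (6). This gives
$$|E_AU-F_d(x)|\le C\varepsilon\theta^{-d/2}\big(E_A\Phi(-|y_d|)+\varepsilon\big)^{1/2}+C\varepsilon^{7/4}.\tag{11}$$

On $\mathcal E$ the stopping has no effect, by (9). There $U=\Phi(\lambda y_{d+1}+\mu)$, where
$$\lambda=\sqrt{\frac{\ell_{d+1}}{\ell_d-w_d}},\qquad\mu=\frac{x(\sqrt{W_d}-\sqrt{W_{d+1}})}{\sqrt{\ell_d-w_d}}.$$
By (8) and (9), $|\lambda^2-1|\le14D_{k-d}\le1/4$ and $|\mu|\le C|x|D_{k-d}$.

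For such $\lambda$ and all $y$, Taylor's theorem and the bound $(1+|y|)\exp(-3y^2/8)\le C\sqrt{\Phi(-|y|)}$ give
$$|\Phi(\lambda y+\mu)-\Phi(y)|\le C(|\lambda-1|+|\mu|)\sqrt{\Phi(-|y|)}+\mu^2.$$
Using the Cauchy–Schwarz inequality and (6) again,
$$|F_{d+1}(x)-E_AU|\le C\varepsilon\theta^{-d/2}\big((1+x^2)E_A\Phi(-|y_{d+1}|)\big)^{1/2}+CL\varepsilon^{7/4}.\tag{12}$$

Combining (10), (11) and (12),
$$|F_{d+1}(x)-F_d(x)|\le C\varepsilon\theta^{-d/2}\rho^{d/4}+C\varepsilon^{7/8}\sqrt{L(\Delta^*+\varepsilon)}+CL\varepsilon^{7/4}.$$
Sum this over $d<m\le CL$. The first terms form a convergent geometric series, and $L^{3/2}\varepsilon^{3/8}$ and $L^2\varepsilon^{3/4}$ are bounded. We obtain $\Delta^*\le C\varepsilon+C\sqrt{\varepsilon(\Delta^*+\varepsilon)}$, and so
$$\Delta^*\le C\varepsilon.\tag{13}$$

**Step 4: the remaining blocks.** For $m\le d\le k$, put $s_d=6\rho^d\ell_0$, which is a constant under our conditioning. On $\mathcal E$, (7) and (8) give
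$$s_d\ge1.44\,\rho^dV_k\ge\max(1,w_d).$$
As $\mathcal E$ has positive probability, $s_d\ge1$. Also $X_d=X_d^{s_d}$ on $\mathcal E$. By Lemma 8.1(iii) and (6),
$$E_A\Big[1_{\mathcal E}\sum_{d\ge m}|X_d|\Big]\le C\sqrt{\ell_0}\sum_{d\ge m}\rho^{d/2}\theta^{-d}\le C\sqrt{\ell_0}\,\rho^{m/4}\le C\varepsilon^2\sqrt{\ell_0}.$$

Consequently, outside an event of probability $C\varepsilon$, three things hold: $\mathcal E$ occurs, $\sum_{d\ge m}|X_d|\le\varepsilon\sqrt{\ell_0}$, and $|Z|\le1/\varepsilon$. On $\mathcal E$, both $\ell_m$ and $|V[-T,0)-W_m|$ are at most $V_{k-m}\le10\varepsilon^8W_m$, and $\ell_0\le10W_m$. Outside the exceptional event, the two quantities
$$\sum_{d=0}^kX_d-x\sqrt{V[-T,0)}\qquad\text{and}\qquad M_m+\sqrt{\ell_m}\,Z-x\sqrt{W_m}$$
therefore differ by at most $C\varepsilon\sqrt{W_m}$. It follows that
$$F_m(x-C\varepsilon)-C\varepsilon\le P_A(Z_T\le x)\le F_m(x+C\varepsilon)+C\varepsilon.$$
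Together with (13), this proves the lemma. ∎

### 8.3 Proof of Lemma 3.3

We may assume $\Lambda(z)<\infty$. Then $R<\infty$ almost surely on $A$, and $\bar v:=Ev_0>0$.

**Step 1: a deterministic inequality.** For an interval $J$, let $a(J)=V(J)/|J|$. Let $\delta(J)$ be the maximum of $\big|V(I)/V(J)-|I|/|J|\big|$ over initial segments $I$ of $J$. Final segments give the same maximum. Put $\delta(J)=0$ if $V(J)=0$.

Suppose $V(J)>0$, and let the two halves $J_\pm$ of $J$ have $V(J_\pm)=(1\pm\beta)V(J)/2$. Write $\delta_\pm=\delta(J_\pm)$. Considering initial segments of the left half and final segments of the right half gives $\delta(J)\le\frac12(\max(\delta_+,\delta_-)+|\beta|)$. Hence
$$\delta(J)^2\le\tfrac13(\delta_+^2+\delta_-^2)+\beta^2.$$

We have $\frac12(\sqrt{1+\beta}+\sqrt{1-\beta})\le1-\beta^2/8$ and $\sqrt{1\pm\beta}\ge1-|\beta|\ge\frac56-\frac32\beta^2$. Since $\delta_\pm\le1$,
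$$\frac12\sum_\pm\sqrt{1\pm\beta}\Big(1-\frac{\delta_\pm^2}{25}\Big)\le1-\frac{\beta^2}8+\frac{3\beta^2}{50}-\frac{\delta_+^2+\delta_-^2}{60}\le1-\frac{\delta(J)^2}{20}.$$
Define $\Psi(J)=\sqrt{a(J)}\,(1-\delta(J)^2/25)$. As $\frac1{20}=\frac1{25}+\frac1{100}$, the last display yields
$$\tfrac12\big(\Psi(J_+)+\Psi(J_-)\big)\le\Psi(J)\exp(-\delta(J)^2/100).\tag{14}$$
This also holds when $V(J)=0$.

**Step 2: random nested intervals.** Let $J_0=\{0\}$. Obtain $J_{j+1}$ by doubling $J_j$ to the left or to the right, according to fair coins independent of the network. Write $\delta_j=\delta(J_j)$.

Fix $K$. By stationarity, the vector $(v_t)_{t\in J_K}$, read from left to right, is independent of the coins under $P$. Given this vector, the sequence $J_K\supset J_{K-1}\supset\dots\supset J_0$ picks a uniform half at each step. By (14),
$$\Psi(J_j)\exp\Big(\frac1{100}\sum_{j<i\le K}\delta_i^2\Big),\qquad j=K,K-1,\dots,0,$$
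is a nonnegative supermartingale. Its initial mean is at most $\sqrt{\bar v}$. Define
$$\Xi=\sup_{j:\,a(J_j)>0}\sqrt{a(J_j)/\bar v}\ \exp\Big(\frac1{100}\sum_{i>j}\delta_i^2\Big).$$
The maximal inequality for nonnegative supermartingales, followed by $K\to\infty$, gives $P(\Xi>y)\le2/y$. Thus $P_A(\Xi>y)\le2/(yP(A))$, and
$$E_A\log^+\Xi\le1+\log(2/P(A)).\tag{15}$$

**Step 3: summing over scales.** On $A$, let $m$ be the least minimizer in the definition of $R$. Then $m\le R$ and $V[1-m,1)\ge(1+\bar v)/R$. Let $j_0$ be the first $j$ with $J_j\supseteq[1-m,1)$.

The position of $0$ in $J_j$ is uniform. Given the network, $j_0>j$ therefore has probability at most $m2^{-j}$, so $E_Aj_0\le C(1+E_A\log R)$. Since $a(J_{j_0})/\bar v\ge2^{-j_0}/R$, the definition of $\Xi$ gives
$$\sum_i\delta_i^2\le j_0+1+100\log^+\Xi+50\log(2^{j_0}R).$$
By (15), $E_A\sum_i\delta_i^2\le C\Lambda(z)$.

The sequence $V(J_i)$ is nondecreasing and is at least $1/R$ at $i=j_0$. It grows by a factor of at least $8/5$ at each step $i$ with $\delta_i\le1/8$. Hence
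$$\#\{i:V(J_i)<4\}\le j_0+1+64\sum_i\delta_i^2+C\log(4R),$$
and this count also has $P_A$-expectation at most $C\Lambda(z)$.

**Step 4: returning to $I_j$.** The event $I_j\subseteq J_{j+2}$ depends only on the coins and has probability $1/2$. Suppose that it occurs, that $\delta_{j+2}\le1/8$, and that $V(J_{j+2})\ge4$.

For each subinterval of $J_{j+2}$, its share of the variance is within $2\delta_{j+2}$ of its share of the length. Thus $V_j\ge V(J_{j+2})/4\ge1$, and every interval $J\subseteq I_j$ satisfies
$$\Big|V(J)-\frac{|J|}{|I_j|}V_j\Big|\le4\delta_{j+2}V(J_{j+2})\le16\,\delta_{j+2}V_j.$$
Since $D_j\le1$ always, we conclude that whenever $I_j\subseteq J_{j+2}$,
$$D_j^2\le256\,\delta_{j+2}^2+1\{V(J_{j+2})<4\}.$$
The coins remain independent of the network under $P_A$. So $E_AD_j^2$ is at most twice the $P_A$-expectation of the right side. Summing over $j$ and using Step 3 proves the lemma. ∎
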